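\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{cor}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pf}{P_{\mathrm{full}}}

\title{A short proof of joint compatibility for complier distributions\\
under violations of principal ignorability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Without principal ignorability, the outcome distribution of compliers in each
assignment arm is an unknown component of an observed mixture. Park, Lu and
Yang restrict the odds of complier membership and determine which pairs of
components can come from one full-data law. We give a short, self-contained
proof of their theorem. One conditioning identity shows that the odds
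restriction depends only on the complier distributions. This proves necessity
and leaves, for sufficiency, only a problem of prescribed margins. We solve it
with a $2\times2$ table of measures whose row and column sums are the two
observed arms. No latent variable is imputed, no residual distribution is
normalized, and exchangeability holds by construction. The same argument
characterizes the joint law of the two complier outcomes and covers one-sided
noncompliance.
\end{abstract}

\section{Introduction}

Participants in a trial may decline a treatment they are offered or obtain one
they are not. The effect of the offer is then often studied among compliers,
who would follow either assignment \citep{frangakis2002}. The data do not
reveal who they are. In each arm, the participants who follow their assignment
also include people who would have acted the same way in the other arm.

Principal ignorability resolves this ambiguity by equating the outcomes of the
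two kinds of participants, in mean or in distribution, given covariates
\citep{ding2017}. \citet{park2026} weaken it in the manner of the marginal
sensitivity model \citep{tan2006,dorn2023}: learning the outcome may change the
odds of being a complier by at most a fixed factor. Their main theorem states
that the possible pairs of complier distributions form the product of two
explicit classes, one for each arm. The sharpness of their bounds on effects
and policy values rests on this theorem. Their proof, the only earlier one we
know, starts from an observed record, imputes its stratum and its missing
outcome, and then shows that the completed record is independent of assignment
given covariates.

Earlier work on related problems supplies ideas that we use.
\citet{horowitz1995} describe a mixture component of known weight by requiring
a nonnegative remainder, and \citet{lee2009} applies this description under
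monotonicity. \citet{gilbert2003} write the outcome law of a stratum as an
observed law weighted by a membership probability. Under an exclusion
restriction, \citet{imbens1997} recover complier distributions by subtraction,
and \citet[Proposition~1.1]{kitagawa2015} builds a compatible law stratum by
stratum from products of such components. Without that restriction,
\citet{kedagni2025} obtain sharp bounds on stratum distributions, and
\citet[Lemma~1]{chen2026} show that stratum means vary separately across
observed groups under restrictions on mean ratios. \citet{tabri2026} couples
unnormalized residual measures in a missing-data problem.

We prove the theorem of \citet{park2026}, with its original hypotheses and
conclusion, from two observations. First, the complier density is the membership
probability divided by the complier fraction. The odds restriction is therefore
\emph{equivalent} to admissibility of the complier distributions, and one
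calculation serves both inclusions. Second, each noncomplier stratum is observed
alone in one arm. Multiplying that observed law by the unnormalized remainder in
the other arm gives a measure that already has the correct mass. The full-data
law can thus be written as three products and checked by adding rows and
columns.

Section~\ref{sec:setup} fixes the setting. Section~\ref{sec:compat} states the
theorem, displays the full-data law, and gives an extension.
Section~\ref{sec:discussion} compares the argument with earlier constructions.
Complete proofs are in the Appendix.

\section{Problem setup}\label{sec:setup}

\subsection{Observed and full data}

Let $P$ be the law of $(X,Z,S,Y)$, where $X$ is a covariate, $Z\in\{0,1\}$ is
assignment, $S\in\{0,1\}$ is treatment receipt, and $Y\in\R$ is the outcome. For
$z\in\{0,1\}$, put
\begin{align*}
e_z(x)&=P(Z=z\mid X=x), &
F_z(\cdot\mid x)&=P(Y\in\cdot\mid X=x,Z=z,S=z),\\
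p_z(x)&=P(S=z\mid X=x,Z=z), &
H_z(\cdot\mid x)&=P(Y\in\cdot\mid X=x,Z=z,S=1-z).
\end{align*}
We usually omit $x$. Arm $z$ is then described by two measures on $\R$:
$p_zF_z$ for those who follow their assignment, and $(1-p_z)H_z$ for those who
do not.

A full-data law $\Pf$ also describes the receipt $S(z)$ and the outcome $Y(z)$
under each assignment. It \emph{preserves} $P$ if it gives $(X,Z,S,Y)$ the law
$P$.

\begin{assumption}[Consistency]\label{A:cons}
$S=S(Z)$ and $Y=Y(Z)$.
\end{assumption}

\begin{assumption}[Conditional exchangeability]\label{A:exch}
Given $X$, assignment $Z$ is independent of $(S(0),S(1),Y(0),Y(1))$.
\end{assumption}

\subsection{Principal strata}

The stratum $U=(S(0),S(1))$ equals $01$ for compliers, $00$ for never-takers,
$11$ for always-takers, and $10$ for defiers.

\begin{assumption}[Monotonicity]\label{A:mono}
$\Pf(U=10)=0$.
\end{assumption}

\noindent
When $0<e_1(X)<1$, Assumptions~\ref{A:cons} and \ref{A:exch} give
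\begin{equation}\label{eq:arm}
\Pf\{(U,S,Y)\in\cdot\mid X,Z=z\}=\Pf\{(U,S(z),Y(z))\in\cdot\mid X\}.
\end{equation}
If $\Pf$ also satisfies Assumption~\ref{A:mono} and preserves $P$, then
\begin{equation}\label{eq:pi}
\Pf(U=01\mid X)=\E_{\Pf}[S(1)-S(0)\mid X]=p_0(X)+p_1(X)-1=:\pi_C(X).
\end{equation}
Compliers thus form the fraction $\gamma_z=\pi_C/p_z$ of the group $Z=S=z$. Both
$\pi_C$ and $\gamma_z$ are functions of $x$ determined by $P$.

\section{Compatibility under the sensitivity model}\label{sec:compat}

\subsection{Odds restriction and admissible distributions}

Fix finite $\Lambda_0,\Lambda_1\ge1$, and let
$\widetilde\gamma_z(x,y)=\Pf(U=01\mid X=x,Y=y,Z=S=z)$. The model of
\citet{park2026} requires that, almost surely on $\{Z=S=z\}$,
\begin{equation}\label{eq:odds}
\Lambda_z^{-1}\le
\frac{\widetilde\gamma_z/(1-\widetilde\gamma_z)}{\gamma_z/(1-\gamma_z)}
\le\Lambda_z .
\end{equation}
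For $0<\gamma_z<1$, clearing denominators gives the equivalent form
\begin{equation}\label{eq:linear}
\Lambda_z^{-1}\gamma_z(1-\widetilde\gamma_z)
\le(1-\gamma_z)\widetilde\gamma_z
\le\Lambda_z\gamma_z(1-\widetilde\gamma_z);
\end{equation}
both forms fail when $\widetilde\gamma_z\in\{0,1\}$. Write
$\mathfrak P(P;\Lambda_0,\Lambda_1)$ for the set of full-data laws that preserve
$P$, satisfy Assumptions~\ref{A:cons}--\ref{A:mono}, and obey \eqref{eq:odds} in
both arms.

The admissible class $\mathcal G_z(P,\Lambda_z)$ is defined from the observed
law alone. Its members are the conditional laws
$G_z(dy\mid x)=W_z(x,y)F_z(dy\mid x)$, where $W_z$ is measurable and, almost
everywhere, $\int W_z\,dF_z=1$ and
\begin{equation}\label{eq:limits}
\frac1{\gamma_z+\Lambda_z(1-\gamma_z)}
\le W_z\le
\frac1{\gamma_z+\Lambda_z^{-1}(1-\gamma_z)} .
\end{equation}
Conditional laws that agree for $P_X$-almost every $x$ are regarded as equal.

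\subsection{Compatible pairs of complier distributions}

\begin{theorem}[Joint compatibility; Theorem~1 of \citealp{park2026}]
\label{thm:main}
Suppose that $X$ takes values in a standard Borel space, that $\E_P|Y|<\infty$,
and that almost surely $0<e_1(X)<1$ and
$0<\pi_C(X)<\min\{p_0(X),p_1(X)\}<1$. Then
\[
\Bigl\{\bigl((\Pf)_{Y(0)\mid X,U=01},\,(\Pf)_{Y(1)\mid X,U=01}\bigr):
\Pf\in\mathfrak P(P;\Lambda_0,\Lambda_1)\Bigr\}
=\mathcal G_0(P,\Lambda_0)\times\mathcal G_1(P,\Lambda_1).
\]
A full-data law realizing the pair with weights $(W_0,W_1)$ satisfies
\begin{equation}\label{eq:mean}
\E_{\Pf}[Y(z)\mid X,U=01]=\E_P[W_z(X,Y)Y\mid X,Z=S=z],\qquad z=0,1.
\end{equation}
\end{theorem}

To realize an admissible pair $(G_0,G_1)$, remove the compliers from each mixed
group, leaving
\[
R_z=p_zF_z-\pi_CG_z .
\]
Given $X$, assign to each stratum the following measure for $(Y(0),Y(1))$:
\begin{equation}\label{eq:table}
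\renewcommand{\arraystretch}{1.4}
\begin{array}{c|cc|c}
 & S(1)=0 & S(1)=1 & \text{arm }0\\ \hline
S(0)=0 & R_0\otimes H_1 & \pi_C\,G_0\otimes G_1 & p_0F_0\\
S(0)=1 & 0 & H_0\otimes R_1 & (1-p_0)H_0\\ \hline
\text{arm }1 & (1-p_1)H_1 & p_1F_1 &
\end{array}
\end{equation}
A row is summed after integrating out $Y(1)$, and a column after integrating out
$Y(0)$. The margins are the observed arms, whichever pair was chosen. This is
why the choice in one arm places no constraint on the other.

\subsection{Joint complier laws and one-sided noncompliance}

The margins of \eqref{eq:table} depend on the complier entry only through its
two marginals, and nothing in the table is divided by $1-\gamma_z$. The proof
therefore gives more than Theorem~\ref{thm:main}.

\begin{cor}[Joint complier laws]\label{cor:joint}
Suppose only that $0<e_1(X)<1$ and $\pi_C(X)>0$ almost surely, and read the odds
restriction in the form \eqref{eq:linear}. A conditional law
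$\Gamma(\cdot\mid x)$ on $\R^2$ is the law of $(Y(0),Y(1))$ given $X=x$ and
$U=01$ under some member of $\mathfrak P(P;\Lambda_0,\Lambda_1)$ if and only if
its marginals belong to $\mathcal G_0(P,\Lambda_0)$ and
$\mathcal G_1(P,\Lambda_1)$, respectively.
\end{cor}

The model thus leaves the dependence between the two complier outcomes
unrestricted. The corresponding fact under an exclusion restriction, where the
marginals are identified, is used by \citet{ober2023}.
Corollary~\ref{cor:joint} includes one-sided noncompliance, for which $p_0=1$
and $\gamma_1=1$.

\section{Discussion}\label{sec:discussion}

The law \eqref{eq:table} is the one that \citet[Appendix~C.3]{park2026} reach by
imputation; the saving lies in how it is specified and checked. Their route uses
four auxiliary uniform variables, six stratum-specific distribution functions,
and two quantile transforms. It must then establish exchangeability, by
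factorizing the completed law in each arm and comparing the two results stratum
by stratum. The odds restriction is treated once for necessity and again for the
constructed law. Here exchangeability is immediate because the table does not
involve $Z$. The one new obligation, preservation of $P$, is the single line
\eqref{eq:margins}, and the odds restriction is treated once.

Subtracting components and multiplying them within strata is an established
idea, for which our closest precedent is \citet{kitagawa2015}. Carried over to
this problem, that recipe would specify three stratum probabilities and six
normalized outcome laws, recombine them into the four observed groups, and leave
the odds restriction still to be handled. In \eqref{eq:table}, the noncomplier
probabilities and the normalizing constants have cancelled, so neither is
introduced and empty noncomplier strata need no separate construction. For the
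odds restriction, identity \eqref{eq:density} exhibits the complier density
directly. No mixture decomposition, absolute continuity argument, or measurable
choice of Radon--Nikodym derivatives is needed.

The cancellation relies on monotonicity: with defiers, all four observed groups
can be mixtures. Our argument concerns identification only, and does not address
the estimation and policy learning results of \citet{park2026}.

\appendix

\section{Notation}

Conditional laws are probability kernels, and statements about them hold for
$P_X$-almost every $x$. One null set serves for all Borel sets, since a finite
measure on $\R$ is determined by the rational half-lines. A kernel defined off a
null set is extended to that set by any fixed law. Because $e_zp_z>0$, a
property of $(X,Y)$ holds almost surely on $\{Z=S=z\}$ exactly when it holds
$F_z(\cdot\mid x)$-almost everywhere for $P_X$-almost every $x$.

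\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Necessity.}
Let $\Pf$ preserve $P$ and satisfy Assumptions~\ref{A:cons}--\ref{A:mono}, and
let $G_z$ be its law of $Y(z)$ given $X$ and $U=01$. We prove the equivalence
\begin{equation}\label{eq:iff}
\Pf\text{ obeys \eqref{eq:linear} in arm }z
\quad\Longleftrightarrow\quad
G_z\in\mathcal G_z(P,\Lambda_z).
\end{equation}
Compliers have $S(z)=z$. Using \eqref{eq:arm} and \eqref{eq:pi}, and then
conditioning on $Y$, we obtain for every Borel set $B$
\begin{equation}\label{eq:density}
\pi_C\,G_z(B)=\Pf(U=01,\,S=z,\,Y\in B\mid X,Z=z)
=p_z\int_B\widetilde\gamma_z\,dF_z .
\end{equation}
So the measurable function $W_z=\widetilde\gamma_z/\gamma_z$ is a density of
$G_z$ with respect to $F_z$, and in particular integrates to one. Densities are
unique almost everywhere, so $G_z$ is admissible exactly when this $W_z$
satisfies \eqref{eq:limits}. Substituting $\widetilde\gamma_z=\gamma_zW_z$ in
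\eqref{eq:linear}, cancelling $\gamma_z>0$, and collecting terms turns
\eqref{eq:linear} into
\[
\{\gamma_z+\Lambda_z^{-1}(1-\gamma_z)\}W_z\le1\le
\{\gamma_z+\Lambda_z(1-\gamma_z)\}W_z ,
\]
which is \eqref{eq:limits}. This proves \eqref{eq:iff}, whose forward direction
is necessity.

\paragraph{Sufficiency.}
Let $G_0$ and $G_1$ be admissible, with weights $W_0$ and $W_1$. The upper limit
in \eqref{eq:limits} gives $\gamma_zW_z\le1$, so
$R_z=p_z(1-\gamma_zW_z)F_z$ is nonnegative. Its mass is
$p_z-\pi_C=1-p_{1-z}$. The four inner entries of \eqref{eq:table} are therefore
nonnegative measures, and they are measurable in $x$ as products of finite
kernels. Under the table, the measures of $Y(z)$ on $\{S(z)=z\}$ and on
$\{S(z)=1-z\}$ are, respectively,
\begin{equation}\label{eq:margins}
\pi_CG_z+R_z=p_zF_z
\qquad\text{and}\qquad
R_{1-z}(\R)\,H_z=(1-p_z)H_z .
\end{equation}
Hence the table has total mass one and gives $(S(z),Y(z))$ the observed law of
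$(S,Y)$ given $X$ and $Z=z$.

Draw $(X,Z)$ from its law under $P$. Given $(X,Z)$, draw
$(S(0),S(1),Y(0),Y(1))$ from the table at $X$, and set $S=S(Z)$ and $Y=Y(Z)$.
Assumption~\ref{A:cons} holds by definition, Assumption~\ref{A:exch} because the
table does not involve $Z$, and Assumption~\ref{A:mono} because its defier entry
is zero. By \eqref{eq:arm} and \eqref{eq:margins}, this law preserves $P$. Its
complier distributions are $G_0$ and $G_1$, so it obeys the odds restriction in
both arms by \eqref{eq:iff}.

Finally, \eqref{eq:mean} is the identity $\int y\,dG_z=\int yW_z\,dF_z$. The
integrals converge absolutely because $0\le W_z\le1/\gamma_z$ and
$e_zp_z\int|y|\,dF_z\le\E_P[\,|Y|\mid X]<\infty$. \qed

\subsection{Proof of Corollary~\ref{cor:joint}}

Since $0<\pi_C=p_0+p_1-1\le p_z$, we have $0<\gamma_z\le1$. Where $p_z=1$, let
$H_z$ be any fixed law. Apart from its last paragraph, the proof of
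Theorem~\ref{thm:main} uses no condition on $P$ other than $0<e_1<1$ and
$\pi_C>0$. Thus \eqref{eq:iff} gives necessity. For sufficiency, let $G_0$ and
$G_1$ be the marginals of $\Gamma$, and replace the complier entry of
\eqref{eq:table} by $\pi_C\Gamma$. This leaves \eqref{eq:margins} and the
argument following it unchanged, and the joint complier law is now $\Gamma$.
\qed

\end{document}
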